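\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,float}
\usepackage[algo2e,ruled]{algorithm2e}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Hel}{Hel}
\DeclareMathOperator{\spn}{sp}
\DeclareMathOperator{\kl}{kl}
\newcommand{\E}{\mathbb E}
\newcommand{\cR}{\mathcal R}
\newcommand{\cU}{\mathcal U}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\gate}{\mathsf{gate}}
\newcommand{\low}{\mathsf{low}}
\newcommand{\out}{\mathsf{out}}

\title{Distributionally Robust Policy Identification\\from a Single Trajectory}
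\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A distributionally robust policy must perform well in environments that differ from the one in which it was trained. The sample complexity of finding such a policy has mostly been studied with a simulator. An agent confined to one trajectory has a harder task, because the worst-case environment may dwell in states that the training environment seldom visits. In this paper, we determine what this costs, up to logarithmic factors, for total-variation and $\chi^2$ uncertainty and for both discounted and average reward. Apart from an additive startup term, losing the simulator multiplies the minimax complexity by $1+D(\sigma+1-\gamma)$, where $D$ is the diameter of the training environment, $\sigma$ is the uncertainty radius and $\gamma$ is the discount. For total variation, the complexity over all environments of diameter $D$ is $\widetilde\Theta(SAD/\epsilon^2)$ whenever the radius, $1-\gamma$ and the normalized accuracy $\epsilon$ are below absolute constants. For $\chi^2$, it has a transition at $\sigma\asymp1/D$. One exploration procedure attains all these rates without knowing any of $D$, $\sigma$ and $\gamma$.
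\end{abstract}
\noindent{\small\textbf{Keywords:} robust reinforcement learning, policy identification, sample complexity, exploration}

\section{Introduction}
Reinforcement learning policies are often trained in one environment and used in another. A robust Markov decision process (MDP) accounts for this by evaluating a policy under the worst transition kernel near a nominal one \citep{iyengar,nilim}. The nominal kernel is unknown, and it is the only kernel with which the learner can interact. Robust policy identification asks how many interactions are needed to find a near-optimal policy.

With a generative model, which samples any state--action pair on request, the minimax answer for total-variation uncertainty is known for discounted reward \citep{shi} and for average reward \citep{ycc}. A single trajectory adds a difficulty. The samples that matter lie where the \emph{worst-case} kernel spends its time, but the learner must travel there under the \emph{nominal} kernel. How many more interactions does this require?

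\citet[Section~6]{ycc} leave the sample complexity without a simulator as an open question. Some reachability assumption is needed, since the adversary may use states that training never reaches \citep{lu}. We assume that the nominal MDP has finite diameter $D$. A generic sample collector \citep{gosprl} can then imitate the simulator, at a cost of order $D$ per sample.

We show that the correct factor is $1+\beta D$, where $\beta=\sigma+1-\gamma$. If the robust optimal value has span at most $H$, then
\[
 \widetilde O\!\left(\frac{SAH(1+\sigma H)(1+\beta D)}{\epsilon^2}+SAD\right)
\]
interactions suffice, for total-variation or $\chi^2$ uncertainty. We prove a lower bound matching the first term. When only the diameter is restricted, that term always dominates. For total variation the minimax rate is then $\widetilde\Theta(SAD/\epsilon^2)$. Thus the saving that total-variation robustness brings with a simulator \citep{shi} disappears on a trajectory.

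\paragraph{Our approach.}
We start from an idea that \citet{wang} developed for nonrobust average reward. A pilot run with inverse-count rewards chooses how many samples to request from each state--action pair. The requests can be filled cheaply with fresh data, because the counts of any adaptive trajectory are nearly a balanced flow. Two further steps make this idea settle the robust problem.

First, the pilot covers only flows of the nominal kernel. We square the potential that certifies this coverage. The resulting variance term absorbs the adversary's perturbation, and the same counts cover every kernel in the uncertainty set at a loss of $1+\sigma D$.

Second, the controller of \citet{wang} has worst-case startup cost $SAD\min\{S,D\}$, which would restrict the result to high accuracy. We give a controller with startup cost $\widetilde O(SAD)$. It estimates the decrements of its value function over dyadic time intervals, and an entropy inequality bounds the accumulated error.

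\paragraph{Related work.}
In episodic problems, interactive robust learning has been analyzed under a vanishing minimal value \citep{lu} and under a bounded ratio of worst-case to nominal visitation probabilities \citep{he}. We assume neither. Asynchronous Q-learning uses one trajectory of a fixed behavior policy, in standard \citep{li} and robust \citep{jiao} MDPs. Our learner chooses its actions. \citet{navigation} also control the trajectory, and study exact nonrobust identification as the failure probability tends to zero.

The closest technical precedent is \citet{wang}. We take from that paper the pilot and recollection scheme, the union bound over vertices in Proposition~\ref{prop:flow}, the use of decreasing optimistic values, and the description of coverage by an auxiliary potential. Estimating value differences is the basis of variance-reduced planning and learning \citep{sidford,zzj,jksw}, and our dyadic indexing is that of \citet{fenwick}. Confidence bounds from divergence balls of dimension-free radius belong to generalized empirical likelihood \citep{dgn}. We decouple fitted values from their samples as in \citet{aky}.

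Sections~\ref{sec:setting}--\ref{sec:results} give the model and the results. Section~\ref{sec:algorithm} describes the learner, and Sections~\ref{sec:overview}--\ref{sec:lower} explain the two bounds. The appendices contain the full proofs.

\section{Setting}\label{sec:setting}
The MDP has $S\ge2$ states and $A$ actions, giving $K=SA$ \emph{rows} $i=(s,a)$. Write $s(i)$ for the state of row $i$ and $P_i$ for its unknown nominal transition distribution. Rewards $r_i\in[0,1]$ are known. We assume that $P$ has diameter at most $D$: from any state, some policy reaches any other given state in at most $D$ expected steps. For a distribution $p$ and a vector $f$, write $pf$ for the expectation and $\spn(f)=\max f-\min f$.

Fix $\sigma\in[0,1]$. The uncertainty set $\cU(p)$ consists of the distributions $q$ with
\[
 \tfrac12\|q-p\|_1\le\sigma\quad\text{(total variation)}
 \qquad\text{or}\qquad
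 \sum_s\frac{(q_s-p_s)^2}{p_s}\le\sigma\quad(\chi^2).
\]
In the second case $q$ must vanish wherever $p$ does. Put $\cR_p(f)=\min_{q\in\cU(p)}qf$ and $\cR_i=\cR_{P_i}$. For $\gamma\in(0,1)$, the normalized robust value of a stationary policy is
\[
 J^\pi(s)=\inf_{Q:\,Q_i\in\cU(P_i)\ \forall i}\ (1-\gamma)\,\E^{\pi,Q}_s\sum_{t\ge0}\gamma^tr(s_t,a_t).
\]
For $\gamma=1$, replace the normalized sum by the long-run average reward. Let $J^*(s)=\sup_\pi J^\pi(s)$. A policy is \emph{$\epsilon$-optimal} if $J^\pi(s)\ge J^*(s)-\epsilon$ for every $s$. For $\gamma<1$, this is accuracy $\epsilon/(1-\gamma)$ in unnormalized values.

Both criteria are described by the robust Bellman equation
\begin{equation}\label{eq:bellman}
 g+h(s)=\max_a\{r_{sa}+\gamma\cR_{sa}(h)\},\qquad \min h=0.
\end{equation}
Any solution gives $J^*=g+(1-\gamma)h$. For $H\ge1$, an instance has \emph{span at most $H$} if some solution has $\spn(h)\le H$. A solution exists for $\gamma<1$, and for total variation also at $\gamma=1$ (Lemma~\ref{lem:span}).

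The learner starts at an arbitrary state and takes at most $T$ steps under $P$, without resets. It then outputs a deterministic stationary policy. For a class of instances, $T^\star_{\rm traj}$ is the least $T$ for which some learner is $\epsilon$-optimal with probability at least $1-\delta$ on every instance. Define $T^\star_{\rm gen}$ likewise for adaptive queries to a generative model. Throughout, $T\ge2$, $\delta\in(0,1)$ and
\[
 \beta=\sigma+1-\gamma,\qquad L=\lceil4\log_2(KT/\delta)\rceil,\qquad \alpha=14L^2 .
\]
The letters $c,C$ denote absolute constants that may change between uses.

\section{Main Results}\label{sec:results}
\subsection{Upper Bound}
\begin{theorem}[Robust identification from one trajectory]\label{thm:upper}
Let $\gamma\in(0,1]$ and $\sigma\in[0,1]$, with either uncertainty set. Suppose the instance has diameter at most $D$ and span at most $H$, and that $T\ge CKDL^{15}$. Algorithm~\ref{alg:main} takes at most $T$ steps and, with probability at least $1-\delta$, returns a policy with
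\[
 \max_s\{J^*(s)-J^{\widehat\pi}(s)\}\le C\sqrt{\frac{KH(1+\sigma H)(1+\beta D)L^{15}}{T}} .
\]
Hence $\widetilde O\big(SAH(1+\sigma H)(1+\beta D)/\epsilon^2+SAD\big)$ interactions suffice for accuracy $\epsilon$.
\end{theorem}

The algorithm is given neither $D$ nor $H$. Its actions also ignore the reward, the discount and the uncertainty set, which enter only in the final planning step.

\subsection{Matching Rates}
The matching statements concern the range
\begin{equation}\label{eq:range}
 S,A\ge4,\qquad \epsilon\le2^{-16},\qquad \delta\le\tfrac18,\qquad \beta\le\tfrac18,\qquad D\ge64\log_2S .
\end{equation}

\begin{corollary}[Minimax rates for a given diameter]\label{cor:diameter}
Assume \eqref{eq:range}. For the class of all instances with diameter at most $D$, the complexity is as follows.
\begin{center}
\begin{tabular}{@{}lll@{}}
\toprule Uncertainty & Regime & $T^\star_{\rm traj}$\\\midrule
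Total variation & all $\sigma,\gamma$ & $\widetilde\Theta(SAD/\epsilon^2)$\\\addlinespace
$\chi^2$ & $\sigma D\le1/27$ & $\widetilde\Theta(SAD/\epsilon^2)$\\\addlinespace
$\chi^2$ & $\sigma D\ge64$, $\gamma<1$ & $\widetilde\Theta\big(SAD\,(1+\frac{\sigma}{1-\gamma})^2/\epsilon^2\big)$\\\addlinespace
$\chi^2$ & $\sigma D\ge64$, $\gamma=1$ & $\infty$\\
\bottomrule
\end{tabular}
\end{center}
\end{corollary}

To compare the two kinds of access, we also fix the span. Call $H\ge1$ \emph{admissible} if
\begin{equation}\label{eq:admissible}
 (1-\gamma)H\le\tfrac18,\qquad \min\{H,1/\sigma\}\le D/64,\qquad
 \text{and, for total variation, }\ \sigma H\le\tfrac18 .
\end{equation}
Every solution of \eqref{eq:bellman} satisfies these three inequalities with other absolute constants (Lemma~\ref{lem:span}).

\begin{corollary}[The cost of losing the simulator]\label{cor:ratio}
Assume \eqref{eq:range} and \eqref{eq:admissible}, and put $M=SAH(1+\sigma H)/\epsilon^2$. For the class with diameter at most $D$ and span at most $H$,
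\[
 T^\star_{\rm gen}=\widetilde\Theta(M),\qquad
 c(1+\beta D)M\le T^\star_{\rm traj}\le\widetilde O\big((1+\beta D)M+SAD\big).
\]
\end{corollary}

\subsection{Comparison with Prior Bounds}
Table~\ref{tab:comparison} lists bounds for total variation. Its first two rows feed a generative planner with GOSPRL, which collects $n$ prescribed samples in $\widetilde O(nD+S^2AD^{3/2})$ steps \citep{gosprl}. Theorem~\ref{thm:upper} improves their precision terms by a factor of order at least $\min\{D,1/\beta\}$, and it also lowers the startup cost. At $\sigma=0$ it gives the minimax rate for ordinary discounted MDPs. At $\sigma=0$ and $\gamma=1$ it removes the accuracy restriction in the matching result of \citet{wang} for dense kernels.

\begin{table}[H]\centering\small
\caption{Single-trajectory upper bounds for total variation, without logarithms. The first two rows are compositions, valid in the accuracy ranges of their planners. The second is expressed through the robust span alone, and the third is stated for unrestricted supports.}\label{tab:comparison}
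\begin{tabular}{@{}llll@{}}
\toprule Method & Scope & Startup & Precision\\\midrule
\citet{shi} + GOSPRL & $\gamma<1$ & $S^2AD^{3/2}$ & $SAD/(\beta\epsilon^2)$\\
\citet{ycc} + GOSPRL & $\gamma=1$ & $S^2AD^{3/2}$ & $SADH/\epsilon^2$\\
\citet{wang} & $\gamma=1$, $\sigma=0$ & $SAD\min\{S,D\}$ & $SAH/\epsilon^2+SAD/\epsilon$\\
Theorem~\ref{thm:upper} & all $\gamma,\sigma$ & $SAD$ & $SAH(1+\beta D)/\epsilon^2$\\
\bottomrule
\end{tabular}
\end{table}

\section{Algorithm}\label{sec:algorithm}
The learner runs a pilot, freezes its visit counts $n_i$, collects $n_i$ fresh successors of each row, and plans pessimistically.

\subsection{Sampling Allocation}
\begin{example}[A state that matters more than it is visited]
Let $\sigma D\ge1$. State 1 moves to state 2 with probability $1/D$, and state 2 moves back with probability $\sigma$. The nominal frequency of state 2 is $1/(1+\sigma D)$. A total-variation adversary can cancel the return transition and raise that frequency to one.
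\end{example}

We look for counts whose mismatch with every worst-case kernel is no worse than in this example. Call $v\in[0,1]^S$ a \emph{$\lambda$-certificate} for an auxiliary reward $b\ge0$ if
\begin{equation}\label{eq:certificate}
 b(i)+P_iv-v(s(i))\le\lambda\qquad\text{for every row }i.
\end{equation}
No policy can then earn $b$ at a long-run rate above $\lambda$. The pilot seeks a certificate for $b(i)=1/(n_i+1)$ with $\lambda=\widetilde O(K/T)$. This condition involves only the nominal kernel, but it will suffice for the robust problem.

\subsection{Exploration and Collection}
Both phases call a routine \textsc{Explore}$(b,N)$. Its inputs are a power of two $N$ and a rule producing nonnegative rewards $b_t(i)$ that are determined by the past and nonincreasing in time. Put
\[
 B=KL^{10},\qquad \lambda_N=C_1B/N,
\]
where $C_1\ge1$ is an absolute constant fixed in Appendix~\ref{app:explore}. The routine makes up to $L$ attempts of at most $N$ steps each. An attempt starts at the current state, with its own clock and with $V_0=\mathbf1$.

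For $u\ge1$, let $u^-$ be $u$ with its lowest binary one erased. Let $\cA(t)$ be the set of positive terms of $t,t^-,(t^-)^-,\ldots$, with $\cA(0)=\varnothing$. Then
\[
 V_t=\mathbf1-\sum_{u\in\cA(t)}W_u,\qquad W_u=V_{u^-}-V_u\ge0 .
\]
Each decrement is estimated only from transitions made after it is known. Suppose row $i$ was used $m$ times at steps $u,\ldots,t-1$, with empirical successor distribution $\widehat p$. Set $\ell_{u,t}(i)=0$ if $m=0$, and otherwise
\begin{equation}\label{eq:lcb}
 \ell_{u,t}(i)=\Big(1-\frac\alpha m\Big)\widehat pW_u-2\sqrt{\frac\alpha m\Var_{\widehat p}W_u}.
\end{equation}
The prediction of $P_iV_t$ is $U_t(i)=1-\sum_{u\in\cA(t)}\ell_{u,t}(i)$. At step $t$, the routine plays a row $i_t$ at $s_t$ maximizing $b_t(i)+U_t(i)$. It changes one coordinate:
\[
 V_{t+1}(s_t)=\min\big\{V_t(s_t),\ [\,b_t(i_t)-\lambda_N+U_t(i_t)\,]_+\big\}.
\]
It returns $V_{t+1}$ as soon as all coordinates are below one. If no attempt returns, the call fails.

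\begin{algorithm2e}[H]
\caption{Robust policy identification}\label{alg:main}
\DontPrintSemicolon
\KwIn{Budget $T$, confidence $\delta$, rewards, discount and uncertainty set.}
Let $N_1$ be the largest power of two at most $T/(2L^2)$\;
Let $N_0$ be the largest power of two at most $N_1/(12C_1L)$\;
Call \textsc{Explore}$(b,N_0)$ with $b_t(i)=1/(1+\text{pilot visits to $i$ so far})$\;
Freeze the pilot counts $n_i$; row $i$ is \emph{unfinished} until it has $n_i$ further visits\;
\For{at most $L$ rounds, while some row is unfinished}{
 Let $G$ be the sum of $n_i$ over the rows now unfinished\;
 Call \textsc{Explore}$(b,N_1)$ with $b_t(i)=(B/G)\,\mathbf1\{i\text{ is unfinished at time }t\}$\;
}
If a call failed, some $n_i=0$, or a row is unfinished, return any policy\;
Return the policy of Section~\ref{sec:planner}, using the first $n_i$ post-pilot successors of each row\;
\end{algorithm2e}

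\subsection{Planning Rule}\label{sec:planner}
Write $\Hel^2(p,q)=\sum_s(\sqrt{p_s}-\sqrt{q_s})^2$. Let $\widehat P_i$ be the empirical distribution of the $n_i$ fresh successors, and define
\[
 \rho_i=\alpha/n_i,\qquad F_i(f)=\inf\{\cR_p(f):\Hel^2(p,\widehat P_i)\le\rho_i\}.
\]
The functional $F_i$ is an infimum of expectations, so it is monotone and commutes with adding constants. With $\bar\gamma=\min\{\gamma,1-1/T\}$, the equation
\begin{equation}\label{eq:planner}
 \widehat V(s)=\max_a\{r_{sa}+\bar\gamma F_{sa}(\widehat V)\}
\end{equation}
therefore has a unique solution, which lies in $[0,T]^S$. The output $\widehat\pi$ is greedy in \eqref{eq:planner}.

\section{Proof Overview}\label{sec:overview}
The proof has three parts. The controller finds certificates, the pilot's counts can be collected again, and those counts suffice for robust planning.

\subsection{Interaction Bound}
\begin{proposition}[Exploration]\label{prop:explore}
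Let $2\le N\le T/L$ and $\lambda_N(D+1)\le1$. Suppose the auxiliary reward collected in a call is at most $B$ on every path. Then, with probability at least $1-\delta/T^3$ given the past, \textsc{Explore}$(b,N)$ returns a $\lambda_N$-certificate for the reward in force when it returns.
\end{proposition}

Each step lowers the value by about $\lambda_N$, unless it is offset by reward or prediction error. It is therefore enough to bound the total prediction error by $\lambda_NN/4+O(B)$. The error from $W_u$ depends on its variance. We compare these variances with the entropies of the decrements in $\cA(t)$. Along the trajectory, those entropies telescope.

\subsection{Trajectory Flow}
The next statement is a dual form of the flow bound of \citet{wang}.

\begin{proposition}[Flow balance of the pilot]\label{prop:flow}
Fix $\lambda\ge0$. With probability at least $1-\delta/8$, every reward $b\ge0$ that has a $\lambda$-certificate satisfies
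\[
 \sum_in_ib(i)\le3\lambda\sum_in_i+3KL .
\]
\end{proposition}

A collection round ends with a certificate for the reward on unfinished rows. By the proposition, the pilot cannot have spent much time on those rows. Each round therefore halves $G$. Uniformity in $b$ is needed because the unfinished set depends on the pilot.

\subsection{Robust Estimation}
The pilot's certificate controls drift under $P$. The following lemma transfers it to nearby kernels. It applies to both uncertainty sets, since $q\in\cU(p)$ implies $\Hel^2(p,q)\le2\sigma$.

\begin{lemma}[Transfer of a potential]\label{lem:transfer}
Let $Z>0$, $z\in[0,Z]^S$ and $y=(2Z-z)^2/(2Z)$. Suppose $\rho+pz-z(s)\le\kappa$ with $\rho,\kappa\ge0$. Then every $q$ with $\Hel^2(p,q)\le2\sigma$ satisfies
\[
 qy-y(s)\ge\rho+\frac{\Var_py}{16Z}-2\kappa-36\sigma Z .
\]
\end{lemma}

In our application $Z=\kappa D$, so $\kappa$ becomes $O(\kappa(1+\sigma D))$. Without squaring, a $\chi^2$ perturbation would cost $\sqrt\sigma D$ in place of $\sigma D$.

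\begin{proposition}[Planning with nonuniform counts]\label{prop:estimate}
Fix integers $1\le n_i\le T$ and draw $n_i$ samples from each row, all independently. Suppose that $0<Z\le1/648$ and that a fixed $z\in[0,Z]^S$ satisfies $\rho_i+P_iz-z(s(i))\le\kappa$ for all $i$. If the instance has span at most $H$, then with probability at least $1-\delta/8$,
\[
 \max_s\{J^*(s)-J^{\widehat\pi}(s)\}\le C\sqrt{H(1+\sigma H)(\kappa+\beta Z)} .
\]
\end{proposition}

The proof tests \eqref{eq:planner} on a vector $h+\eta h^2+y/\theta$. The drift of the two added terms pays for the pessimism at every state. Substituting $\kappa=\widetilde O(K/T)$ and $Z=\kappa D$ gives Theorem~\ref{thm:upper}.

\section{Lower Bound}\label{sec:lower}
\begin{theorem}[Lower bound]\label{thm:lower}
Assume \eqref{eq:range} and \eqref{eq:admissible}. For either uncertainty set there is a family of instances with one common reward table, diameter at most $D$ and span at most $H$, on which
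\[
 T^\star_{\rm gen}\ge c\,\frac{SAH(1+\sigma H)}{\epsilon^2},\qquad
 T^\star_{\rm traj}\ge c\,\frac{SAH(1+\sigma H)(1+\beta D)}{\epsilon^2}.
\]
\end{theorem}

The family has $\Theta(S)$ decision states, each hiding one good action. Finding most of these actions takes $\Omega(SAH(1+\sigma H)/\epsilon^2)$ trials. Before each trial the learner passes a gate, which with probability of order $\beta$ diverts it for about $D$ steps. The diversion slows training by the factor $1+\beta D$. It does not make the decisions less important: either the adversary can close it, or it is too rare to matter within the discount horizon. Appendix~\ref{app:lower} gives the proof.

\section{Discussion and Conclusion}
Counts chosen by nominal exploration are minimax optimal for robust planning in the regimes of Corollary~\ref{cor:diameter}. Robustness and discounting affect their usefulness in the same way. Each unbalances the relevant flow at rate at most $\beta$, and each unit of imbalance costs up to $D$ steps of travel.

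Several questions remain. We have not shown that the term $SAD$ is necessary when the span is small and the accuracy is coarse. The $\chi^2$ transition is located only within a constant factor. Our bounds use the robust span, whereas \citet{ycc} also exploit the nominal span. We do not treat regret or Kullback--Leibler uncertainty, and the powers of $L$ are not optimized.

\appendix
\section{Additional Preliminaries}
The definition of $L$ gives $L\ge8$, $2^{-L}\le(\delta/KT)^4$ and $e^{-L}\le(\delta/KT)^5$.

\subsection{Potentials and values}
For $\lambda\ge0$,
\begin{equation}\label{eq:span}
 P_iv-v(s(i))\le\lambda\ \text{ for all }i\quad\Longrightarrow\quad\spn(v)\le\lambda D .
\end{equation}
Indeed, $v(s_t)-\lambda t$ is a supermartingale under every policy. Stop it along a fastest route from a minimizer of $v$ to a maximizer.

Summing a Bellman inequality along a trajectory of any kernel in the uncertainty set gives, for $\gamma\in(0,1]$,
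\begin{equation}\label{eq:verify}
 g'+h'(s)\le r_{s\pi(s)}+\gamma\cR_{s\pi(s)}(h')\ \text{ for all }s
 \quad\Longrightarrow\quad J^\pi\ge g'+(1-\gamma)h' .
\end{equation}
If $(g,h)$ solves \eqref{eq:bellman}, this applies to the greedy policy. The kernel attaining every $\cR_i(h)$ gives the reverse bound for all policies. Hence $J^*=g+(1-\gamma)h$, so $g\ge0$ and $g+(1-\gamma)h\le1$.

\subsection{Change of measure}
\begin{lemma}\label{lem:change}
If $\Hel^2(p,q)\le\rho$, then for every $f$,
\begin{align}
 |qf-pf|&\le2\sqrt{\rho\Var_pf}+\rho\spn(f),\label{eq:mean}\\
 |\sqrt{\Var_qf}-\sqrt{\Var_pf}|&\le\sqrt\rho\,\spn(f),\label{eq:std}\\
 |\cR_q(f)-\cR_p(f)|&\le2\sqrt{\rho\Var_pf}+(\rho+\sqrt{\sigma\rho})\spn(f).\label{eq:stable}
\end{align}
If $f\ge0$, then also $qf\ge(1-\rho)pf-2\sqrt{\rho\Var_pf}$.
\end{lemma}
\begin{proof}
Put $e=\sqrt q-\sqrt p$ and $\bar f=f-pf$. Then
\[
 qf-pf=2\sum_s\sqrt{p_s}\,e_s\bar f_s+\sum_se_s^2\bar f_s .
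\]
Cauchy--Schwarz gives \eqref{eq:mean}. It also gives the last claim, because $\bar f\ge-pf$ when $f\ge0$. Next,
$\sqrt{\Var_qf}\le\|\sqrt q\bar f\|_2\le\|\sqrt p\bar f\|_2+\|e\bar f\|_2$, and symmetry gives \eqref{eq:std}.

For \eqref{eq:stable} we use the standard dual formulas \citep{iyengar,shi}. With $f_x=\min\{f,x\}$ and $x$ ranging over $[\min f,\max f]$, the value $\cR_p(f)$ equals
\[
 \max_x\{pf_x-\sigma(x-\min f)\}\qquad\text{or}\qquad\max_x\{pf_x-\sqrt{\sigma\Var_pf_x}\}
\]
for total variation and $\chi^2$, respectively. Clipping increases neither variance nor span. Apply \eqref{eq:mean} and \eqref{eq:std} to each $f_x$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:transfer}]
Let $x=2Z-z\in[Z,2Z]^S$, so that $px-x(s)\ge\rho-\kappa$. Then
\[
 p(x^2)-x(s)^2\ge\Var_px+2x(s)(px-x(s))\ge\Var_px+2Z\rho-4Z\kappa .
\]
Since $y$ is a $2$-Lipschitz function of $x$, this gives $py-y(s)\ge\Var_py/(8Z)+\rho-2\kappa$. Also $0\le y\le2Z$, so \eqref{eq:mean} gives
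\[
 py-qy\le2\sqrt{2\sigma\Var_py}+4\sigma Z\le\frac{\Var_py}{16Z}+36\sigma Z.\qedhere
\]
\end{proof}

\begin{lemma}[Possible spans]\label{lem:span}
Let $(g,h)$ solve \eqref{eq:bellman} and put $H=\max\{1,\spn(h)\}$. Then $(1-\gamma)H\le1$ and $\min\{H,1/\sigma\}\le26D$. For total variation, and for $\chi^2$ with $\sigma D\le1/27$, we have $\sigma H\le1$ and $H\le26D$. In these two cases a solution exists for every $\gamma\in(0,1]$.
\end{lemma}
\begin{proof}
The inequalities are trivial if $H=1$, so let $H=\max h$. We have seen that $g+(1-\gamma)H\le1$. If $Q_i$ attains $\cR_i(h)$, then \eqref{eq:bellman} gives $Q_ih-h(s(i))\le1$ for every row. Apply Lemma~\ref{lem:transfer} with $p=Q_i$, $q=P_i$, $z=h$, $Z=H$, $\rho=0$ and $\kappa=1$. Then \eqref{eq:span}, applied to $-y$, gives
\[
 3H/2=\spn(y)\le(2+36\sigma H)D\le38D\max\{1,\sigma H\}.
\]
Thus $\min\{H,1/\sigma\}\le26D$. If $\sigma D\le1/27$, this forces $H\le26D<1/\sigma$. For total variation, mixing $P_i$ with a point mass at a zero of $h$ shows $\cR_i(h)\le(1-\sigma)H$. Equation~\eqref{eq:bellman} at a maximizer of $h$ then gives $\sigma H\le1$.

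For $\gamma<1$ a solution exists by contraction. In the two stated cases these solutions are bounded, and a limit point as $\gamma\uparrow1$ is a solution at $\gamma=1$.
\end{proof}

\subsection{Concentration for a fixed vector}
\begin{lemma}\label{lem:concentration}
Fix $f$, and let $\widehat p$ be the empirical distribution of $n\le T$ independent draws from $p$. Put $\rho=\alpha/n$ and $F(f)=\inf\{\cR_{p'}(f):\Hel^2(p',\widehat p)\le\rho\}$. With probability at least $1-3Ke^{-L}$,
\begin{equation}\label{eq:penalty}
 0\le\cR_p(f)-F(f)\le6\sqrt{\rho\,(\Var_pf+\sigma\spn(f)^2)}+6\rho\spn(f),
\end{equation}
and, if $f\ge0$, also $pf\ge(1-\rho)\widehat pf-2\sqrt{\rho\Var_{\widehat p}f}$.
\end{lemma}
\begin{proof}
Order the states so that $f$ is nondecreasing. For $k<S$, write the masses of $\{1,\ldots,k\}$ under $p$ and $\widehat p$ as $\sin^2\vartheta_k$ and $\sin^2\widehat\vartheta_k$, with angles in $[0,\pi/2]$. By Jensen's inequality, their binary relative entropy is at least
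$-2\ln\cos(\vartheta_k-\widehat\vartheta_k)\ge(\vartheta_k-\widehat\vartheta_k)^2$.
Chernoff's bound therefore gives $|\vartheta_k-\widehat\vartheta_k|\le a:=\sqrt{L/n}$ for all $k$, outside probability $2Se^{-L}$. For $X\in[0,1]$ we have $\E e^X\le e^{2\E X}$. Applying this to the rescaled variable $(f-pf)^2$ gives, outside probability $e^{-L}$,
\begin{equation}\label{eq:empvar}
 \Var_{\widehat p}f\le2\Var_pf+\rho\spn(f)^2 .
\end{equation}

Let $\Theta$ have density $\varphi(x)=\sin2x$ on $[0,\pi/2]$, extended by zero. Let $\psi(x)$ be the first $k<S$ with $x\le\widehat\vartheta_k$, or $S$ if there is none.  Then $\psi(\Theta)$ has law $\widehat p$. Let $p^\pm$ be the laws of $\psi(\Theta\pm a)$. The angle bounds say that $p^-\preceq p\preceq p^+$ in stochastic order. The density $\varphi$ is $2$-Lipschitz and is at least $\min\{x,\pi/2-x\}$ on its support. By data processing,
\begin{align*}
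 \Hel^2(p^\pm,\widehat p)
 &\le\int\big(\sqrt{\varphi(x)}-\sqrt{\varphi(x+a)}\big)^2dx\\
 &\le2a^2+2\int_0^1\min\{2a,4a^2/x\}\,dx\le(10+4\ln n)a^2\le\rho .
\end{align*}

If $p'\preceq p$, the quantile coupling gives a stochastic matrix $M$ with $pM=p'$ and $Mf\le f$. Data processing shows that $qM\in\cU(p')$ for every $q\in\cU(p)$, so $\cR_{p'}(f)\le\cR_p(f)$. Consequently $F(f)\le\cR_{p^-}(f)\le\cR_p(f)\le\cR_{p^+}(f)$. Two applications of \eqref{eq:stable}, centered at $\widehat p$, give
\[
 \cR_{p^+}(f)-F(f)\le4\sqrt{\rho\Var_{\widehat p}f}+2(\rho+\sqrt{\sigma\rho})\spn(f).
\]
Now \eqref{eq:empvar} and Cauchy--Schwarz give \eqref{eq:penalty}. The last claim follows from $pf\ge p^-f$ and the last claim of Lemma~\ref{lem:change}.
\end{proof}

\section{Proofs of the Upper Bounds}
\subsection{Exploration Bounds}\label{app:explore}
We analyze one attempt and write $\lambda=\lambda_N$. Let $\mathcal F_t$ be the history through the observation of $s_t$. The \emph{level} of $u$ is $\log_2(u-u^-)$. There are at most $L$ levels, and the intervals $(u^-,u]$ of one level are disjoint.

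For a positive vector $X$ with mean $\mu=pX$, put $\Ent_pX=p[X\ln(X/\mu)]$. This functional is subadditive in $X$ by the log-sum inequality. The bound $\ln x\ge2(1-x^{-1/2})$ gives
\begin{equation}\label{eq:ent}
 \Ent_pX\ge p(\sqrt X-\sqrt\mu)^2 .
\end{equation}
For $0\le a<b\le N$, let $X_{(a,b]}=V_a-V_b+(b-a)/N$. These vectors are additive over intervals and take values in $[1/N,2]$. Write $X_u=X_{(u^-,u]}$ and define
\[
 \cE_t(i)=\frac1N+\sum_{u\in\cA(t)}\Ent_{P_i}X_u .
\]

\begin{lemma}[Variance and entropy]\label{lem:variation}
For any nonincreasing sequence $V_0,\ldots,V_N\in[0,1]^S$ and any row $i$,
\[
 \sum_{1\le u<N}\frac{\Var_{P_i}W_u}{\cE_u(i)}\le600L^4 .
\]
\end{lemma}
\begin{proof}
Write $p=P_i$, $\cE_u=\cE_u(i)$, and $\mu_I=pX_I$ for an interval $I$. Let $w$ range over the powers of two in $[1/N,1/4]$. For $0<x\le2$ and $\mu\ge1/N$,
\[
 (x-\mu)^2\le25\mu(\sqrt x-\sqrt\mu)^2+32\sum_{w\ge\mu}w(x-4w)_+ .
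\]
The first term suffices if $x\le16\mu$. Otherwise the term with $x/16<w\le x/8$ suffices. Put $\mu_u=pX_u$ and $k_{u,w}=p(X_u-4w)_+$. Since $X_u-W_u$ is constant, \eqref{eq:ent} gives
\[
 \Var_pW_u\le25\mu_u\cE_u+32\sum_{w\ge\mu_u}wk_{u,w}.
\]
The means $\mu_u$ sum to at most $2$ on each level. The first term thus contributes at most $50L$.

Fix $w$ and a level. Every interval $(u^-,u]$ with $\mu_u\le w$ lies in a maximal dyadic interval $I$ with $\mu_I\le w$. The root $(0,N]$ has mean at least one, so $I$ has a parent, whose mean exceeds $w$. There are at most $2/w$ such parents of each length, and hence at most $4L/w$ intervals $I$.

Fix one of them, $I=(a,b]$, and consider the indices $u$ of the fixed level with $(u^-,u]\subseteq I$. Let $\bar k_u$ be the sum of $k_{u',w}$ over those indices $u'\le u$. We have $a\in\cA(u)\cup\{0\}$. Indeed, if $u<b$, then $a$ is obtained by erasing low bits of $u$, and if $u=b$, then $u^-=a$. So $(a,u]$ is a disjoint union of intervals indexed by elements of $\cA(u)$. It follows that
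\[
 \bar k_u\le p(X_{(a,u]}-4w)_+\le4\Ent_pX_{(a,u]}\le4(\cE_u-1/N).
\]
The first step uses superadditivity of $(x-4w)_+$ on $x\ge0$. The second uses \eqref{eq:ent}, the bound $\mu_{(a,u]}\le w$, and $(\sqrt x-\sqrt\mu)^2\ge x/4$ for $x\ge4\mu$. The third is subadditivity of entropy. Since $\bar k_u\le1$,
\[
 \sum_u\frac{k_{u,w}}{\cE_u}\le4\sum_u\frac{k_{u,w}}{\bar k_u+4/N}\le4\ln(1+N)\le4L .
\]
Summing over $I$, $w$ and the levels bounds the second contribution by $512L^4$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:explore}]
\emph{Confidence.}
List the successors of row $i$ from time $u$ onward, extending the list by independent draws when the attempt ends. Given $\mathcal F_u$, this list is i.i.d.\ with law $P_i$, and $W_u\ge0$ is fixed. Apply the last claim of Lemma~\ref{lem:concentration} to every $u$, every row and every prefix length. Outside probability $3K^2N^2e^{-L}$, we get $\ell_{u,t}(i)\le P_iW_u$ throughout the attempt, and hence $U_t(i)\ge P_iV_t$.

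Let $\tau$ be the first $t$ at which $t=N$, or $\max V_t<1$, or $U_t(i)<P_iV_t$ for some $i$. For the analysis, freeze $V_t$ after $\tau$. For $t\le\tau$ and every row,
\begin{equation}\label{eq:invariant}
 V_t(s(i))\ge\min\{1,\ b_t(i)-\lambda+P_iV_t\}.
\end{equation}
This holds initially. It is preserved because the update uses the largest optimistic score and the right side is nonincreasing. If the attempt returns before any confidence failure, then $V_t<\mathbf1$, and \eqref{eq:invariant} is the required certificate. In all cases \eqref{eq:invariant} implies
\begin{equation}\label{eq:drift}
 P_iV_t-V_t(s(i))\le\lambda\qquad(t\le\tau).
\end{equation}

\emph{Progress.}
Suppose adapted vectors $f_t$ satisfy $\|f_t\|_\infty\le M$ and $\sum_t\|f_{t+1}-f_t\|_\infty\le M'$ on every path. Replacing $P_{i_t}f_t$ by $f_t(s_{t+1})$ under the expectation and telescoping gives
\begin{equation}\label{eq:telescope}
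 \Big|\E\sum_{t<\tau}\{P_{i_t}f_t-f_t(s_t)\}\Big|\le2M+M' .
\end{equation}
For a nonincreasing sequence in $[0,1]^S$, this bound is $2+S\le2S$.

For $t<\tau$ we have $\max V_t=1$. By \eqref{eq:span} and \eqref{eq:drift}, $U_t(i)\ge1-\lambda D\ge\lambda$, so the positive part in the update is inactive. With $e_t=U_t(i_t)-P_{i_t}V_t$, the update gives
\[
 \lambda\le b_t(i_t)+e_t+\{P_{i_t}V_t-V_t(s_t)\}+\{V_t(s_t)-V_{t+1}(s_t)\}.
\]
The last differences sum to at most $S$. Therefore
\begin{equation}\label{eq:progress}
 \lambda\E\tau\le B+3S+\E\sum_{t<\tau}e_t .
\end{equation}

\emph{Total entropy.}
Fix a level $j$ and put $u_j(t)=2^j\lfloor t/2^j\rfloor$. Define
\[
 X_t^j=V_{u_{j+1}(t)}-V_{u_j(t)}+2^j/N .
\]
If $\cA(t)$ has an element $u$ of level $j$, this vector is $X_u$. Otherwise it is constant and has zero entropy. The function $\Phi(x)=x\ln x$ is $L$-Lipschitz on $[1/N,2]$, where $|\Phi|\le2$. Thus
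\[
 \Ent_{P_{i_t}}X^j_t\le\{P_{i_t}\Phi(X^j_t)-\Phi(X^j_t(s_t))\}+L\,|P_{i_t}X^j_t-X^j_t(s_t)| .
\]
Both delayed sequences $V_{u_j(t)}$ and $V_{u_{j+1}(t)}$ are nonincreasing. By \eqref{eq:telescope}, the first term has expected sum at most $4+2SL$. For either delayed vector $V$, \eqref{eq:drift} gives
\[
 |P_{i_t}V-V(s_t)|\le V(s_t)-P_{i_t}V+2\lambda .
\]
So the second term has expected sum at most $4L(S+\lambda N)$. Since $S\le\lambda N$, summing over levels gives
\begin{equation}\label{eq:energy}
 \E\sum_{t<\tau}\cE_t(i_t)\le12L^2\lambda N .
\end{equation}

\emph{Prediction error.}
We have $e_t=\sum_{u\in\cA(t)}\{P_{i_t}W_u-\ell_{u,t}(i_t)\}$. Each term corresponds to a triple $(u,i,m)$, where $m$ is the sample count in \eqref{eq:lcb}. No triple occurs twice, because playing the row increases $m$. For $m=0$ the term is $P_iW_u$. For $m\ge1$, let $\widehat p$ be the empirical distribution of the first $m$ entries of the list for $(u,i)$. The term is then at most
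\[
 Y_{uim}+\frac\alpha m\,\widehat pW_u,\qquad
 Y_{uim}=|(\widehat p-P_i)W_u|+2\sqrt{\frac\alpha m\Var_{\widehat p}W_u}.
\]
These variables are defined whether or not the triple occurs. They satisfy
\[
 \E[Y_{uim}^2\mid\mathcal F_u]\le\frac{10\alpha}{m}\Var_{P_i}W_u,\qquad
 \E[\widehat pW_u\mid\mathcal F_u]=P_iW_u .
\]
If $u\in\cA(t)$, then $\cA(u)\subseteq\cA(t)$. Hence, for any $\eta>0$,
\[
 Y_{uim}\le\eta\,\cE_t(i)+\frac{Y_{uim}^2}{\eta\,\cE_u(i)} .
\]
Sum the first part over the triples that occur, and sum the other nonnegative parts over all triples. The denominator is $\mathcal F_u$-measurable. Use \eqref{eq:energy}, Lemma~\ref{lem:variation}, $\sum_{m\le N}1/m\le L$ and $\sum_uP_iW_u\le L$ to obtain
\[
 \E\sum_{t<\tau}e_t\le12\eta L^3\lambda N+\frac{6000\,\alpha KL^5}{\eta}+(1+\alpha L)KL .
\]
Take $\eta=1/(48L^3)$. Then \eqref{eq:progress} gives $\lambda\E\tau\le\lambda N/4+C_2B$, for an absolute $C_2\ge1$ that does not depend on $C_1$. Set $C_1=4C_2$. Then $\E\tau\le N/2$.

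Each attempt therefore returns or has a confidence failure with conditional probability at least $1/2$. The call fails to return a certificate with probability at most $2^{-L}+3LK^2N^2e^{-L}\le\delta/T^3$.
\end{proof}

\subsection{Flow Balance of the Pilot}
\begin{proof}[Proof of Proposition~\ref{prop:flow}]
Every $\lambda$-certificate lies in the deterministic polytope
\[
 \mathcal V=\{v\in[0,1]^S:P_iv-v(s(i))\le\lambda\text{ for all }i\}.
\]
It has $K+2S$ constraints, and so at most $2^{3K}$ vertices. For a fixed vertex, the process
\[
 (1+v(s_t))\prod_{u<t}\frac{1+v(s_u)}{1+P_{i_u}v}
\]
is a positive martingale starting at a value at most $2$. Here time runs over the whole pilot. Stop at its bounded length $T_0=\sum_in_i$. By Markov's inequality, the product is at most $2e^{KL}$ outside probability $e^{-KL}$.

The logarithm of the $u$th factor is at least $(v(s_u)-P_{i_u}v)/2-\lambda$. This uses $v\in\mathcal V$ and the fact that $\ln(1+x)$ has slope in $[1/2,1]$ on $[0,1]$. Hence
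\[
 \sum_in_i\{v(s(i))-P_iv\}\le2\lambda T_0+3KL .
\]
This holds at all vertices outside probability $2^{3K}e^{-KL}\le\delta/8$. By linearity it then holds on $\mathcal V$. Multiply \eqref{eq:certificate} by $n_i$ and sum.
\end{proof}

\subsection{Robust Estimation}
\begin{proof}[Proof of Proposition~\ref{prop:estimate}]
Let $\Delta=\sqrt{H(1+\sigma H)(\kappa+\beta Z)}$. Values lie in $[0,1]$, so we may assume $\Delta\le1/648$. At a minimizer of $z$ the hypothesis gives $\kappa\ge\rho_i\ge1/T$. In particular $H/T\le\Delta$. With $y$ as in Lemma~\ref{lem:transfer}, set
\[
 \theta=\frac{\Delta}{H(1+\sigma H)},\qquad \eta=648\,\theta,\qquad \widetilde h=h+\eta h^2+y/\theta .
\]
Then $\eta H\le1$ and $\theta H(1+\sigma H)=(\kappa+\beta Z)/\theta=\Delta$.

\emph{Confidence event.}
For a state $s$ and a scalar $x$, let $V^{s,x}$ solve \eqref{eq:planner} with the equation at $s$ replaced by $V(s)=x$. This vector is independent of the samples from the rows at $s$. Contraction shows that it is $1$-Lipschitz in $x$, and it equals $\widehat V$ when $x=\widehat V(s)$.

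For each row $i$, apply Lemma~\ref{lem:concentration} to $\widetilde h$ and to $V^{s(i),x}$ for $x\in\{0,1/T,2/T,\ldots,T\}$. The total failure probability is at most $3K^2(T^2+2)e^{-L}\le\delta/8$. Both $F_i$ and $\cR_i$ are $1$-Lipschitz in sup norm. On the resulting event,
\begin{equation}\label{eq:valid}
 F_i(\widehat V)\le\cR_i(\widehat V)+2/T\qquad\text{for every }i .
\end{equation}

\emph{Cost of pessimism.}
Fix $s$ and a row $i$ attaining the maximum in \eqref{eq:bellman}. Variances without a subscript are under $P_i$. Since $\eta H\le1$,
\[
 \spn(\widetilde h)\le2H+2Z/\theta,\qquad \Var\widetilde h\le18\Var h+2\Var y/\theta^2 .
\]
In particular $6\spn(\widetilde h)\le1/(2\theta)$. Using $6\sqrt{\rho x}\le\rho/(2\theta)+18\theta x$ in \eqref{eq:penalty} gives
\begin{equation}\label{eq:cost}
 \cR_i(\widetilde h)-F_i(\widetilde h)\le\frac{\rho_i}\theta+324\,\theta\Var h+\frac{36\Var y}\theta
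 +144\sigma\Big(\theta H^2+\frac{Z^2}\theta\Big).
\end{equation}
The last term is $O(\Delta)$.

\emph{Drift of the comparison vector.}
Let $q\in\cU(P_i)$. Since $g,h\ge0$, equation~\eqref{eq:bellman} gives $qh\ge\gamma\cR_i(h)\ge h(s)-1$. Together with \eqref{eq:std}, this yields
\[
 q(h^2)-h(s)^2\ge\Var_qh-2H\ge\tfrac12\Var h-2H(1+\sigma H).
\]
Add the bound of Lemma~\ref{lem:transfer} and minimize over $q$:
\[
 \cR_i(\widetilde h)\ge\cR_i(h)+(\widetilde h-h)(s)+\frac{\rho_i}\theta+324\,\theta\Var h+\frac{\Var y}{16Z\theta}-O(\Delta).
\]
Because $1/(16Z)\ge36$, subtracting \eqref{eq:cost} leaves
\[
 F_i(\widetilde h)\ge\cR_i(h)+(\widetilde h-h)(s)-O(\Delta).
\]

\emph{Policy guarantee.}
We have $(\gamma-\bar\gamma)\cR_i(h)\le H/T\le\Delta$. Also $(1-\bar\gamma)h\le1$ and $(1-\bar\gamma)Z\le\beta Z+\kappa$, so
\[
 (1-\bar\gamma)(\widetilde h-h)\le\eta H+2(\beta Z+\kappa)/\theta=O(\Delta).
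\]
Hence $r_i+\bar\gamma F_i(\widetilde h)\ge\widehat g+\widetilde h(s)$, where $\widehat g=g-C\Delta$. This holds at every state, so $\widetilde h+\widehat g/(1-\bar\gamma)$ is a subsolution of \eqref{eq:planner}. By monotonicity and contraction,
\[
 \widehat h:=\widehat V-\widehat g/(1-\bar\gamma)\ge\widetilde h\ge h\ge0 .
\]
At the greedy row $i=(s,\widehat\pi(s))$, inequality~\eqref{eq:valid} now gives
\[
 \widehat g-2/T+\widehat h(s)\le r_i+\bar\gamma\cR_i(\widehat h)\le r_i+\gamma\cR_i(\widehat h).
\]
By \eqref{eq:verify}, $J^{\widehat\pi}\ge\widehat g-2/T+(1-\gamma)h\ge J^*-O(\Delta)$.
\end{proof}

\subsection{Proof of the Main Theorem}
\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The algorithm takes at most $LN_0+L^2N_1\le T$ steps. Put $\kappa=2\alpha\lambda_{N_0}$ and $Z=\kappa D$. Since $N_0\ge T/(96C_1L^3)$, we have $\kappa=O(KL^{15}/T)$. With a large enough constant, the assumption on $T$ ensures
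\[
 N_0\ge2,\qquad Z\le1/648,\qquad \lambda_{N_1}(D+1)\le\lambda_{N_0}(D+1)\le1/2 .
\]
The pilot collects auxiliary reward at most $K(1+\ln T)\le B$. A later round collects at most $(B/G)G=B$. So Proposition~\ref{prop:explore} applies to every call, and all calls return certificates outside probability $\delta/4$.

\emph{Coverage.}
Let $v$ be the pilot's certificate. By \eqref{eq:span}, $\spn(v)\le\lambda_{N_0}D$. Thus $1/(n_i+1)\le\lambda_{N_0}(D+1)\le1/2$, and $n_i\ge1$. Since $\rho_i\le2\alpha/(n_i+1)$, the vector $z=2\alpha(v-\min v)$ satisfies the hypotheses of Proposition~\ref{prop:estimate}.

\emph{Collection.}
Use Proposition~\ref{prop:flow} with $\lambda=\lambda_{N_1}$. If a round changes the unfinished mass from $G$ to $G'$, its certificate gives
\[
 (B/G)\,G'\le3\lambda_{N_1}LN_0+3KL\le B/2 .
\]
After $L$ rounds the unfinished mass is at most $2^{-L}T<1$, so all rows are finished.

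\emph{Estimation.}
Condition on the pilot, which fixes the counts and $z$. Generate later transitions by reading from one independent i.i.d.\ list per row. This does not change the law of the trajectory. Proposition~\ref{prop:estimate} applies to the first $n_i$ entries of these lists, whether or not they are all read. Intersecting its event with the two preceding events costs at most $\delta/2$ in total. Substituting $\kappa+\beta Z=\kappa(1+\beta D)$ proves the theorem.
\end{proof}

\section{Proof of the Lower Bound}\label{app:lower}
\subsection{The hard family}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\phi(p)$ be the largest probability that the adversary can give to a state of nominal probability $p$. Thus
\[
 \phi(p)=\min\{1,p+\sigma\}\qquad\text{or}\qquad\phi(p)=\min\{1,p+\sqrt{\sigma p(1-p)}\}.
\]
The upper bound is binary data processing, and rescaling the other states proportionally attains it. Put
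\[
 \xi=2^{15}\epsilon,\qquad p_0=\frac1{64H(1+\sigma H)},\qquad p_1=(1-\xi)p_0,\qquad
 \Gamma=\gamma H\{\phi(p_0)-\phi(p_1)\}.
\]
Admissibility gives $\phi(p_0)\le1/(4H)$, so $\Gamma\le1/4$. On $[p_1,p_0]$ the slope of $\phi$ is at least one. For $\chi^2$ it is also at least $\sqrt{\sigma/p_0}/4$. Using the first bound if $\sigma H\le1$ and the second otherwise gives
\begin{equation}\label{eq:gap}
 \Gamma\ge\xi/256>80\epsilon .
\end{equation}
By continuity, choose $p_2$ with $1-\phi(1-p_2)=1/(4H)$. For both sets $p_2\ge\max\{1/(4H),\sigma/2\}$, so $1/p_2\le D/16$. Finally, put $\nu=\max\{\sigma,1-\gamma\}/2$, so that $\beta/4\le\nu\le\beta/2$.

\emph{Transitions.}
The states are $\gate$, $\low$, $\out$ and decision states $x_0,\ldots,x_{m-1}$, where $m=S-3$.
\begin{itemize}
\item At $x_j$, each of $A'=A-2$ \emph{candidate} actions moves to $\low$ or to $\gate$. The probability of $\low$ is $p_1$ for one good candidate $\omega_j$ and $p_0$ for the others. Two \emph{routing} actions move to $x_{2j\bmod m}$ and $x_{(2j+1)\bmod m}$.
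\item At $\gate$, the action \emph{enter} moves to $\out$ with probability $\nu$, and otherwise to a uniform decision state. The action \emph{drop} moves to $\low$.
\item From $\low$ and $\out$, the chain moves to $\gate$ with probabilities $p_2$ and $8/D$, respectively, and otherwise stays.
\end{itemize}
Spare actions are duplicates. If $\nu D<6$, delete $\out$, add one decision state, and set $\nu=0$. In that case $1+\beta D\le25$. The family is indexed by $\omega\in\{1,\ldots,A'\}^m$.

Every state reaches $\gate$ in expected time at most $D/8$. From there, $\low$ takes one step. Some decision state is reached in expected time at most $D/8$, and routing reaches any other in $\lceil\log_2m\rceil\le D/8$ steps. An excursion from $\gate$ through one candidate has mean length at most $2+p_0/p_2\le3$. So $\out$, if present, is reached in expected time at most $3/\nu\le D/2$. The diameter is therefore at most $D$.

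\emph{Rewards.}
Let $h(\low)=0$ and $h=H$ elsewhere, so that $\cR_i(h)=H\{1-\phi(P_i(\low))\}$. For the good candidates, for enter, and at $\low$ and $\out$, set
\[
 r_i=\tfrac12+h(s(i))-\gamma\cR_i(h).
\]
These rewards lie in $[1/4,7/8]$. Give bad candidates the same reward as good ones, and give routing and drop reward zero. The table does not depend on $\omega$.

Define the \emph{gap} of row $i$ as $\frac12+h(s(i))-r_i-\gamma\cR_i(h)$. It is $\Gamma$ for bad candidates, at least $1/2$ for routing, $H+1/2$ for drop, and zero otherwise. Hence $(1/2,h)$ solves \eqref{eq:bellman}, and the span is at most $H$.

\emph{Wrong decisions are costly.}
Choose $Q_i$ attaining $\cR_i(h)$ by proportional rescaling, with one exception. If $\sigma\ge1-\gamma$, let enter put mass $\phi(0)$ on $\low$ and spread the rest uniformly over the decision states. This is feasible: its total-variation distance is $\sigma$ in the first model, and its $\chi^2$ divergence is $\nu/(1-\nu)\le\sigma$ in the second. In all cases, enter moves under $Q$ to $\out$ with probability at most $1-\gamma$. It moves to a uniform decision state with probability at least $1/2$.

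Let $\pi$ miss the good candidate in at least a quarter of the decision states. Take $\zeta=\gamma$ if $\gamma<1$, and any $\zeta\in[1/2,1)$ otherwise. Let $\Lambda(s)\ge0$ be the normalized $\zeta$-discounted sum of gaps under $\pi$ and $Q$. Put $\Lambda_0=\Lambda(\gate)$ and $d=(\Lambda-\Lambda_0)/(1-\zeta)$. Then $d(\gate)=0$ and
\[
 \Lambda_0+d(s)=\mathrm{gap}(s,\pi(s))+\zeta Q_{s\pi(s)}d .
\]
We claim that $\Lambda_0\ge\Gamma/80$, and may assume $\Lambda_0\le1/8$. The equation at $\low$ gives $d(\low)\ge-4H\Lambda_0$. This rules out drop, whose equation would force $\Lambda_0\ge1/2$. Also $d(\out)\ge-\Lambda_0/(1-\zeta)$.

Candidates, routing and enter reach $\low$ under $Q$ with probability at most $1/(4H)$. A decision state using a candidate therefore has $d\ge\mathrm{gap}-2\Lambda_0$. One using routing has
\[
 d\ge\tfrac12-2\Lambda_0+\min\{0,\min_jd(x_j)\}.
\]
A negative minimum cannot occur at a routing state, so $\min_jd(x_j)\ge-2\Lambda_0$. Routing states then have $d\ge1/2-4\Lambda_0\ge\Gamma-2\Lambda_0$. Thus the average of $d$ over decision states is at least $\Gamma/4-2\Lambda_0$. The equation at $\gate$ gives $\Lambda_0\ge\Gamma/16-4\Lambda_0$, which proves the claim.

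Summing the definition of the gap along a trajectory shows that $J^*(\gate)-J^\pi(\gate)\ge\Gamma/80$. For $\gamma=1$, let $\zeta\uparrow1$ in the fixed finite chain. By \eqref{eq:gap}, an $\epsilon$-optimal policy must find more than three quarters of the good candidates.

\emph{Trials are scarce.}
Let $\bar n$ bound the expected number of candidate trials on every instance. With generative access, take $\bar n=T$. On a trajectory we may take
\[
 \bar n=35T/(1+\beta D).
\]
This is immediate if $\out$ is absent. Otherwise start at $\out$. Each trial is preceded by its own use of enter, and entries into $\out$ never outnumber exits. So $\nu$ times the expected number of trials is at most $8T/D$. The bound follows from $\nu\ge\beta/4$ and $\beta D\ge12$.

\emph{Information.}
We use the bandit argument of \citet{auer}, with truncation. Draw $\omega$ uniformly, let $T_j$ count trials at $x_j$, and put $n=20\bar n/m$. By Markov's inequality, the average of $\Pr(T_j>n)$ over $j$ is at most $1/20$.

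Fix $j$ and the other coordinates of $\omega$. Halt the learner before a trial that would make $T_j>n$. Let $\mathbb P_a$ be the law of the halted transcript when $\omega_j=a$. Let $\mathbb P_0$ be its law when all candidates at $x_j$ are bad. The chain rule gives
\[
 \sum_a\mathrm{KL}(\mathbb P_0\|\mathbb P_a)\le n\kl(p_0,p_1)\le4n\xi^2p_0 .
\]
The events $\{\widehat\pi(x_j)=a,\ T_j\le n\}$ are disjoint and are determined by this transcript. By Pinsker's and Jensen's inequalities, the expected fraction of good candidates found is at most
\[
 \frac1{A'}+\sqrt{\frac{2n\xi^2p_0}{A'}}+\frac1{20}.
\]
Correctness makes this fraction at least $\frac34\cdot\frac78$. Since $A'\ge2$, the square root is at least $1/10$. Therefore
\[
 \bar n\ge\frac{mA'}{4000\,\xi^2p_0}\ge c\,\frac{SAH(1+\sigma H)}{\epsilon^2}.
\]
The two choices of $\bar n$ give the two bounds.
\end{proof}

\subsection{Matching consequences}
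\begin{proof}[Proof of Corollary~\ref{cor:ratio}]
Only the generative upper bound remains. Apply Proposition~\ref{prop:estimate} with $n_i=\lfloor T/K\rfloor$, $z=0$ and $Z=\kappa=\alpha/n_i$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:diameter}]
In the first two regimes, Lemma~\ref{lem:span} gives $H(1+\sigma H)(1+\beta D)\le56D$ for every instance. Theorem~\ref{thm:upper} then gives the upper bound. For the lower bound, $H=\min\{D/64,1/(8\beta)\}$ is admissible and satisfies $H(1+\beta D)\ge D/64$.

In the third regime every instance has span at most $1/(1-\gamma)$, and $H=1/(8(1-\gamma))$ is admissible. For both values, $H(1+\sigma H)(1+\beta D)$ is of order $D\beta^2/(1-\gamma)^2\ge D$. In the fourth regime every $H\ge1$ is admissible, so Theorem~\ref{thm:lower} excludes every finite budget.
\end{proof}

\end{document}
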